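# Covariance Estimation from Sparse to Dense Functional Data in $L^p$: Minimax Rates and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the covariance function of discretely observed functional data under $L^p$ loss, $1\le p\le\infty$. The covariance, mean and design density have two bounded derivatives, and the data have bounded fourth moments. When each of $n$ subjects has a bounded number of measurements, the minimax rate is $n^{-6/17}$ for $p<17/2$ and $(\log n/n)^{1/3+1/(6p)}$ for $p>17/2$. The bivariate smoothing rate $n^{-1/3}$ is therefore improved for every finite $p$. If the process is Lipschitz in fourth mean, the upper bound extends to arbitrary numbers of measurements and arbitrary weights. Under a moment condition on these numbers, it is optimal from sparse to dense sampling, up to a logarithm at $p=17/2$. We also give a polynomial-time estimator whose $L^p$ error matches, up to logarithms, our bound for $L^{2p}$. For two measurements per subject and $17/4<p<\infty$, this loss is unavoidable under the planted clique hypothesis.

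*Key words and phrases.* Functional data, $L^p$ convergence, minimax rate, planted clique, positive semidefiniteness, weighing schemes.

## 1. Introduction

The covariance function underlies most methods of functional data analysis. In practice it must be recovered from $N_i$ noisy measurements on the $i$th of $n$ curves, and the attainable accuracy depends on how $N_i$ compares with $n$.

The standard approach smooths products of measurements from the same subject [Yao, Müller and Wang (2005), Li and Hsing (2010)]. Zhang and Wang (2016) analyzed the local linear smoother for general $N_i$ and general weights. For a covariance with bounded second derivatives and $N_i\asymp m$, their Theorem 4.2 gives the $L^2$ rate $(nm^2)^{-1/3}+n^{-1/2}$. Their Theorem 5.2 gives a uniform rate of the same form with $n/\log n$ in place of $n$.

Later work has kept this exponent or changed the model. Zhou, Wei and Yao (2025) weakened the moment conditions for uniform convergence. Berger and Holzmann (2024) found the optimal uniform rate for fixed synchronous designs. Terada and Yara (2026) studied general least squares estimators, whose rates on this class do not improve on local linear smoothing. Yan and Yao (2026) proved that the bivariate rate is minimax over a larger class, defined by an $L^2$ approximation condition. Faster rates are known under tensor product smoothness [Cai and Yuan (2010), Wong and Zhang (2019)] and, in a white noise model, under low rank [Koltchinskii, Lounici and Tsybakov (2015)].

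We keep the smoothness conditions of Zhang and Wang (2016) and consider all $L^p$ losses between and including their two global criteria. Table 1 summarizes the results for sparse data.

**Table 1.** *Exponent $\kappa$ in the $L^p$ rate $n^{-\kappa}$ for bounded $N_i$, ignoring logarithms*

| | $p\le 17/4$ | $17/4<p\le17/2$ | $p>17/2$ |
|---|---|---|---|
| Zhang and Wang (2016) | $1/3$ | $1/3$ | $1/3$ |
| Polynomial-time estimator | $6/17$ | $1/3+1/(12p)$ | $1/3+1/(12p)$ |
| Minimax | $6/17$ | $6/17$ | $1/3+1/(6p)$ |

Two features of the table appear to be new. First, the minimax exponent has an elbow at $p=17/2$. Elbows are familiar for Besov classes [Donoho et al. (1996)], but they do not occur in ordinary regression with bounded derivatives. This one is caused by positive semidefiniteness. Second, for $N_i=2$ and $17/4<p<\infty$, the middle row cannot be improved in polynomial time unless the planted clique hypothesis fails. Our upper bounds cover all $N_i$ and all weights, with one additional condition on the process when the $N_i$ are unbounded.

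Several ingredients come from earlier work. Reade (1984) showed that positive semidefiniteness accelerates the eigenvalue decay of smooth kernels. Srebro and Shraibman (2005) and Cai and Zhou (2016) used the factorization norm and Grothendieck's inequality in matrix completion. We combine these with Maurey's sampling argument [Pisier (1981)], minimum distance estimation [Yatracos (1985)] and the truncated means of Catoni (2012) and Minsker (2018). Our reduction follows the program of Berthet and Rigollet (2013) and Ma and Wu (2015). It uses rejection kernels [Brennan, Bresler and Huleihel (2018)] and the device of hiding one clique among many [Kothari et al. (2023)]. The main new step is Lemma 3, which bounds the fraction of badly estimated coefficients at every error level.

Section 2 describes the model and the estimators. Section 3 gives the minimax rates, Section 4 treats polynomial-time estimation, and Section 5 concludes. Assumptions and proofs are in the appendices.

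## 2. Methodology

Let $X$ be a jointly measurable process on $[0,1]$ with mean $\mu$ and covariance $\gamma$. We observe $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+e_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n .$$
Here $n\ge3$, the $N_i\ge2$ are nonrandom, and the $T_{ij}$ have density $f$. Both $\mu$ and $f$ are unknown. For a fixed $L\ge3$, let $\mathcal P(L)$ be the set of distributions satisfying (A1)–(A4) in Appendix A.

Each product $Y_{ij}Y_{il}$, $j\ne l$, receives a weight $v_i\ge0$. The numbers $\pi_i=N_i(N_i-1)v_i$ sum to one. The OBS scheme takes all $v_i$ equal, and the SUBJ scheme takes all $\pi_i$ equal. Put
$$a_n=\sum_i\frac{\pi_i^2}{N_i^2},\qquad b_n=\sum_i\frac{\pi_i^2}{N_i},\qquad c_n=\sum_i\pi_i^2 .$$

We write $\|\cdot\|_p$ for the norm of $L^p([0,1]^2)$. Constants implied by $\lesssim$ and $\asymp$ depend only on $L$ and $p$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. We let $|\Delta|_p^p$ be the *average* of $|\Delta_{\alpha\beta}|^p$ over the entries, and $|\Delta|_\infty$ the largest absolute entry. The factorization norm is
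$$\|\Delta\|_{\rm fac}=\inf\Big\{\max_\alpha\|u_\alpha\|\,\max_\beta\|w_\beta\|:\ \Delta_{\alpha\beta}=\langle u_\alpha,w_\beta\rangle\Big\},$$
where the $u_\alpha,w_\beta$ range over vectors in a Hilbert space.

### 2.1. Multiscale decomposition

For $x\in\{1,2,4,\dots\}$, let $V_x$ consist of the functions that are affine on each dyadic interval of length $1/x$. Let $\{\psi_\alpha:\alpha\in I_x\}$ be the orthogonal basis of Alpert (1993) for $V_1$ if $x=1$, and for $V_x\ominus V_{x/2}$ otherwise, scaled so that $x\int\psi_\alpha^2=1$. Then $x\le|I_x|\le2x$, and the $\psi_\alpha$ are uniformly bounded. Each is supported on an interval of length at most $2/x$, and at most two at a given level are nonzero at any point. For $x\ge2$ they are orthogonal to affine functions.

We first estimate $G(s,t)=f(s)f(t)E[X(s)X(t)]$. For dyadic $x\le y$, its block of coefficients is
$$\theta_{\alpha\beta}=xy\iint G(s,t)\psi_\alpha(s)\psi_\beta(t)\,ds\,dt,\qquad \alpha\in I_x,\ \beta\in I_y .$$
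The block has $d=|I_x||I_y|$ entries, and $\theta=\sum_iEZ_i$ for the independent matrices
$$(Z_i)_{\alpha\beta}=xy\,v_i\sum_{j\ne l}Y_{ij}Y_{il}\psi_\alpha(T_{ij})\psi_\beta(T_{il}).$$
Let $K$ be a sufficiently large constant depending only on $L$. Define
$$\mathcal K=\{\vartheta:\ |\vartheta|_\infty\le Ky^{-2},\ \|\vartheta\|_{\rm fac}\le K/(xy)\},\qquad
\varepsilon^2=xy\,a_n+\frac yx\,b_n+\frac{c_n}{xy},$$
and let $\chi(u)=\max\{-1,\min(u,1)\}$.

### 2.2. Estimators

A *test matrix* is a nonzero $W\in\{-1,0,1\}^{I_x\times I_y}$, and $\#W$ is its number of nonzero entries. Call $W$ *$k$-simple* if
$$W_{\alpha\beta}=\operatorname{sign}(M_{\alpha\beta})1\{|M_{\alpha\beta}|\ge t\},$$
where $t\in\{1,\dots,k\}$ and $M$ is a sum of $k$ rank-one matrices with entries $\pm1$. Let $k(W)$ be the least such $k$, or $\infty$ if there is none. Set
$$H(W)=\min\{3\,\#W\log(\mathrm ed/\#W),\ 4y\,k(W)\},\qquad s(W)=\varepsilon\{\#W\cdot H(W)\}^{1/2},$$
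$$S(W)=\lambda_W^{-1}\sum_i\chi(\lambda_W\langle Z_i,W\rangle),\qquad \lambda_W=H(W)/s(W).$$
Our first block estimator is
$$\hat\theta=\operatorname*{argmin}_{\vartheta\in\mathcal K}\ \max_W\frac{|S(W)-\langle\vartheta,W\rangle|}{s(W)},\tag{2.1}$$
with ties broken by the smallest Frobenius norm.

The second block estimator, $\tilde\theta$, is computable in polynomial time. Let
$$Z^{\rm op}=\lambda_1^{-1}\sum_i\chi(\lambda_1Z_i),\qquad Z^{\rm en}=\lambda_2^{-1}\sum_i\chi(\lambda_2Z_i),$$
where $\lambda_2=(\log n)^{1/2}/\varepsilon$ and $\lambda_1=\lambda_2/\sqrt y$. In $Z^{\rm op}$ the function $\chi$ acts on singular values, and in $Z^{\rm en}$ it acts on entries. To form $\tilde\theta$:

1. Soft-threshold the singular values of $Z^{\rm op}$ at $K\varepsilon(y\log n)^{1/2}$.
2. Clip each entry to the interval $Z^{\rm en}_{\alpha\beta}\pm K\varepsilon(\log n)^{1/2}$.
3. Clip each entry to $[-Ky^{-2},Ky^{-2}]$.

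Summing $\sum_{\alpha,\beta}\hat\theta_{\alpha\beta}\psi_\alpha\otimes\psi_\beta$ over all dyadic $x,y\le n$, with the blocks $x>y$ filled in by transposition, gives $\hat G$. Apply the same procedure to the responses $Y_{ij}+1$ and to the constant responses $1$, obtaining $\hat G_+$ and $\hat G_1$. Put $\hat G_\circ=\hat G_+-\hat G-\hat G_1$ and
$$\hat f(s)=\int\hat G_1(s,t)\,dt,\qquad \hat\mu_f(s)=\int\hat G_\circ(s,t)\,dt-\tfrac12\hat f(s)\iint\hat G_\circ .$$
Here $\hat f$ is first clipped to $[1/L,L]$, and $\hat\mu_f$ is clipped to $[-L^2,L^2]$. The covariance estimator is
$$\hat\gamma=\frac{\hat G-\hat\mu_f\otimes\hat\mu_f}{\hat f\otimes\hat f}.\tag{2.2}$$
Using $\tilde\theta$ in place of $\hat\theta$ throughout gives $\tilde\gamma$. Neither estimator depends on $p$.

## 3. $L^p$ convergence

Let $\kappa(p)=\min\{6/17,\ 1/3+1/(6p)\}$ and
$$R_p(a,b,c)=\begin{cases}a^{6/17}+b^{2/5}+c^{1/2},&1\le p<17/2,\\ (a\log n)^{\kappa(p)}+b^{2/5}+c^{1/2},&17/2\le p<\infty,\\ (a\log n)^{1/3}+(b\log n)^{2/5}+c^{1/2},&p=\infty.\end{cases}$$

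### 3.1. Upper bound

**Theorem 3.1.** *For all $N_i\ge2$, all weights and all $p\in[1,\infty]$ with $p\ne17/2$,*
$$\sup_{\mathcal P(L)}E\|\hat\gamma-\gamma\|_p\lesssim R_p(a_n,b_n,c_n).$$
*At $p=17/2$ the bound holds with an additional factor $\log n$.*

**Remark 1.** (i) With bandwidth $h$, the $L^2$ bound in Theorem 4.2 of Zhang and Wang (2016) has order $h^2+(a_n/h^2+b_n/h+c_n)^{1/2}$. Its minimum over $h$ has order $a_n^{1/3}+b_n^{2/5}+c_n^{1/2}$. Theorem 3.1 replaces $1/3$ by $6/17$, does so in every $L^p$ with $p<17/2$, and does not require a known mean.

(ii) For $p=\infty$ only fourth moments are used, and the parametric term has no logarithm. This bound is in expectation, whereas their Theorem 5.2 holds almost surely.

**Remark 2.** The elbow can be read from the proof. When $\varepsilon^2\asymp xya_n$, the error in a block obeys three bounds: $y^{-2}$ in $L^\infty$, $(xya_n)^{1/2}$ in every finite $L^r$, and $\{a_n/(x^2y)\}^{1/4}$ in $L^r$ for $r<4$. The only geometric mean of these that is free of $x$ and $y$ equals $a_n^{6/17}$. It gives weight $8/17$ to the third bound, which Hölder's inequality permits when $p<17/2$. For $\tilde\theta$ the third bound is obtained only in $L^2$, and the elbow moves to $17/4$.

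### 3.2. Lower bound and partition of designs

**Theorem 3.2.** *For all $N_i\ge2$ and all $p\in[1,\infty]$,*
$$\inf_{\check\gamma}\sup_{\mathcal P(L)}E\|\check\gamma-\gamma\|_p\gtrsim R_p\Big(\frac1{\sum_iN_i(N_i-1)},\frac1{\sum_iN_i},\frac1n\Big),$$
*where the infimum is over all estimators. The bound holds already for centered Gaussian processes, uniform times and standard normal errors.*

Let $\bar N=n^{-1}\sum_iN_i$. The design condition below follows from the conditions in Corollary 4.4(a) of Zhang and Wang (2016).

**Corollary 3.1.** *Suppose that $n^{-1}\sum_iN_i^4=O(\bar N^4)$ and $p\ne17/2$. The minimax $L^p$ risk over $\mathcal P(L)$ has order*
$$R_p\{(n\bar N^2)^{-1},(n\bar N)^{-1},n^{-1}\},$$
*and $\hat\gamma$ with OBS weights attains it. For $p<17/2$ there are three cases.*

*Case 1. When $\bar N\le n^{2/13}$, the rate is $(n\bar N^2)^{-6/17}$.*

*Case 2. When $n^{2/13}\le\bar N\le n^{1/4}$, the rate is $(n\bar N)^{-2/5}$.*

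*Case 3. When $\bar N\ge n^{1/4}$, the rate is $n^{-1/2}$.*

**Remark 3.** Consider designs as in Corollary 3.1. For every finite $p$, the rate is of smaller order than $(n\bar N^2)^{-1/3}$ whenever $\bar N=o(n^{1/4})$, that is, for all non-dense data. In Case 2 the surface is estimated at the rate for a function of one variable. For $17/2<p<\infty$ this regime starts, up to logarithms, at $\bar N=n^{(2p-5)/(8p+10)}$. For $p=\infty$ it shrinks to $(n/\log n)^{1/4}\le\bar N\le n^{1/4}\log n$.

## 4. Polynomial-time estimation

The criterion (2.1) involves exponentially many test matrices. In contrast, $\tilde\gamma$ requires only singular value decompositions and clipping.

**Theorem 4.1.** *For all $N_i\ge2$, all weights and all $p\in[1,\infty]$,*
$$\sup_{\mathcal P(L)}E\|\tilde\gamma-\gamma\|_p\lesssim(\log n)^2\{a_n^{\kappa(2p)}+b_n^{2/5}+c_n^{1/2}\}.$$

We have $\kappa(2p)<\kappa(p)$ exactly when $17/4<p<\infty$. To show that this loss is intrinsic, we use the following standard conjecture [Brennan, Bresler and Huleihel (2018), Conjecture 2.1].

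**(PC)** For each $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $\mathcal G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/2-\eta}\rceil$ uniformly chosen vertices.

A polynomial-time estimator is one that can be evaluated at any given point in time polynomial in the size of the data. For both tests and estimators we disregard numerical precision and allow uniform and normal random draws.

**Theorem 4.2.** *Assume* (PC), *and let $N_i=2$ for all $i$, $17/4<p<\infty$ and $\eta>0$. No randomized polynomial-time estimator $\check\gamma$ satisfies*
$$\sup_{\mathcal P(L)}E\|\check\gamma-\gamma\|_p=O(n^{-1/3-1/(12p)-\eta}).$$

For example, with $N_i=2$ and $p=8$, the minimax exponent is $6/17$. Under (PC), the best polynomial-time exponent is $11/32$. Both exceed $1/3$.

## 5. Conclusion

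Under (A1)–(A4), positive semidefiniteness improves the bivariate smoothing rate for non-dense data in every finite $L^p$ norm. Its effect changes at $p=17/2$. For two measurements per subject and $17/4<p<\infty$, part of the improvement is out of reach in polynomial time under (PC).

Some questions remain open. A factor $\log n$ separates our bounds at $p=17/2$. The bounds need not match for very unbalanced $N_i$, and hardness is proved only for $N_i=2$. We do not know whether (A4) can be removed, and our estimators use the constant $L$.

## Appendix A: Assumptions

**(A1)** The $X_i$, $T_{ij}$ and $e_{ij}$ are mutually independent. The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$, and the $e_{ij}$ are copies of a centered variable $e$.

**(A2)** $f\ge1/L$. The functions $f$, $\mu$, $\gamma$ and all their derivatives of order at most two are bounded in absolute value by $L$.

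**(A3)** $\sup_tEX(t)^4\le L$ and $Ee^4\le L$.

**(A4)** Either $\max_iN_i\le L$, or $E|X(s)-X(t)|^4\le L|s-t|^4$ for all $s,t$.

Conditions (A1)–(A3) are quantitative versions of (B1)–(B4) and (D3b) in Zhang and Wang (2016). Condition (A4) is an additional restriction only when the $N_i$ are unbounded. Since (A2) gives $E|X(s)-X(t)|^2\lesssim|s-t|^2$, it holds, after enlarging $L$, for Gaussian processes and whenever the increments have bounded kurtosis.

## Appendix B: $L^p$ convergence

### B.1. A single block

Fix dyadic $x\le y$. Put $F=fX$, $F_\alpha=x\int F\psi_\alpha$ and $F_\beta=y\int F\psi_\beta$.

**Lemma 1.** *For $K$ large enough, $\theta\in\mathcal K$. Moreover, for every real matrix $W$,*
$$\sum_iE\langle Z_i,W\rangle^2\lesssim\varepsilon^2\|W\|_F^2 .$$

*Proof.* By (A2), $G$ and $\partial_t^2G$ are bounded. For $y\ge2$, subtract from $G(s,\cdot)$ its linear Taylor polynomial on the support of $\psi_\beta$. This gives $|\theta_{\alpha\beta}|\lesssim y^{-2}$, a bound that is trivial for $y=1$. Now $\theta_{\alpha\beta}=EF_\alpha F_\beta$. Applying the bound to diagonal blocks gives $EF_\alpha^2\lesssim x^{-2}$ and $EF_\beta^2\lesssim y^{-2}$. Hence $\|\theta\|_{\rm fac}\lesssim(xy)^{-1}$.

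Let $w=\sum W_{\alpha\beta}\psi_\alpha\otimes\psi_\beta$, so that $\|w\|_2^2=\|W\|_F^2/(xy)$. Drop the subject index from the data and write $U_{jl}=Y_jY_lw(T_j,T_l)$. By (A2) and (A3), $EU_{12}^2\lesssim\|w\|_2^2$. If $\max_iN_i\le L$, the claim follows from the Cauchy–Schwarz inequality and $v_i\asymp\pi_i/N_i^2$.

Otherwise, (A2)–(A4) show that $F$ is Lipschitz in fourth mean. Subtracting the value of $F$ at a point of the support of $\psi_\alpha$ gives $EF_\alpha^4\lesssim x^{-4}$, and likewise $EF_\beta^4\lesssim y^{-4}$. Let $U^{(1)}$ and $U^{(2)}$ be the conditional means of $U_{12}$ and $U_{21}$ given $(X,T_1,e_1)$, and let $U^{(0)}=E(U_{12}\mid X)$. Then
$$U^{(1)}=Y_1\sum_\alpha\psi_\alpha(T_1)\,y^{-1}\sum_\beta W_{\alpha\beta}F_\beta,\qquad U^{(0)}=(xy)^{-1}\sum_{\alpha,\beta}W_{\alpha\beta}F_\alpha F_\beta .$$
The inequalities of Hölder and Minkowski give
$$E(U^{(1)})^2\lesssim x^{-1}\sum_\alpha\Big(y^{-2}\sum_\beta|W_{\alpha\beta}|\Big)^2\lesssim y^{-2}\|w\|_2^2 .$$
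In the same way, $E(U^{(2)})^2\lesssim x^{-2}\|w\|_2^2$ and $E(U^{(0)})^2\lesssim(xy)^{-2}\|w\|_2^2$. Group the products $U_{jl}U_{j'l'}$ by whether they share two, one or no indices. This yields
$$E\langle Z_i,W\rangle^2\lesssim(xy)^2v_i^2\{N_i^2+N_i^3x^{-2}+N_i^4(xy)^{-2}\}\|w\|_2^2 .$$
Summing over $i$ completes the proof. □

**Lemma 2.** *Let $\Xi=\max_W|S(W)-\langle\theta,W\rangle|/s(W)$. There is a constant $C=C(L)$ such that $P(\Xi>C+u)\le2\mathrm e^{-u}$ for all $u\ge0$.*

*Proof.* At most $(2\mathrm ed/t)^t$ test matrices have $\#W=t$, and at most $k2^{4ky}$ are $k$-simple. Therefore
$$\sum_W\mathrm e^{-H(W)}\le\sum_{t\ge1}(2/\mathrm e^2)^t+\sum_{k\ge1}k(2/\mathrm e)^{4k}<1 .$$
For all real $u$,
$$\mathrm e^{\chi(u)}\le1+u+u^2 .\tag{B.1}$$
Since $\chi$ is odd, independence and Lemma 1 imply
$$E\exp[\pm\lambda_W\{S(W)-\langle\theta,W\rangle\}]\le\exp(C'\lambda_W^2\varepsilon^2\#W)=\mathrm e^{C'H(W)} .$$
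As $\lambda_Ws(W)=H(W)\ge1$, the probability that $|S(W)-\langle\theta,W\rangle|$ exceeds $(C'+1+u)s(W)$ is at most $2\mathrm e^{-u}\mathrm e^{-H(W)}$. A union bound finishes the proof. □

The next lemma is deterministic.

**Lemma 3.** *Suppose that $\|\Delta\|_{\rm fac}\le g$ and that $\langle\Delta,W\rangle\le D\{\#W\cdot H(W)\}^{1/2}$ for every test matrix $W$. For $\delta>0$, let $q$ be the fraction of entries with $|\Delta_{\alpha\beta}|\ge\delta$. If $q>0$, then*
$$\delta^2\le3D^2\log(\mathrm e/q)\qquad\text{and}\qquad\delta^4q\lesssim D^2g^2x^{-1}\log(\mathrm e/q).$$

*Proof.* For the first bound, take $W_{\alpha\beta}=\operatorname{sign}(\Delta_{\alpha\beta})1\{|\Delta_{\alpha\beta}|\ge\delta\}$ and use the first term in $H(W)$.

For the second, note that $\delta\le g$. By Grothendieck's inequality, the unit ball of $\|\cdot\|_{\rm fac}$ is contained in $1.79$ times the convex hull of the rank-one sign matrices [Srebro and Shraibman (2005)]. This hull is symmetric, so $\Delta=2gEA$ for some random rank-one sign matrix $A$. Let $\Delta'$ be the average of $k$ independent copies of $2gA$, where
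$$k=\lceil128(g/\delta)^2\log(32/q)\rceil .$$
Hoeffding's inequality gives $P(|\Delta'_{\alpha\beta}-\Delta_{\alpha\beta}|>t)\le2\exp\{-kt^2/(8g^2)\}$. Put
$$B_{\alpha\beta}=|\Delta'_{\alpha\beta}-\Delta_{\alpha\beta}|\,1\{|\Delta'_{\alpha\beta}-\Delta_{\alpha\beta}|>\delta/4\}.$$
Integrating the tail,
$$EB_{\alpha\beta}\le2\Big(\frac\delta4+\frac{16g^2}{k\delta}\Big)\mathrm e^{-k\delta^2/(128g^2)}\le\frac{\delta q}{32}.$$
Fix a realization with $\sum B_{\alpha\beta}\le\delta qd/32$. At most $qd/8$ of the $B_{\alpha\beta}$ are then nonzero.

Let $W_{\alpha\beta}=\operatorname{sign}(\Delta'_{\alpha\beta})1\{|\Delta'_{\alpha\beta}|\ge\delta/2\}$. Every entry with $|\Delta_{\alpha\beta}|\ge\delta$ and $B_{\alpha\beta}=0$ lies in the support of $W$, so $\#W\ge7qd/8$. Also, $W$ is $k$-simple with threshold $\lceil k\delta/(4g)\rceil$. On its support, $W_{\alpha\beta}\Delta_{\alpha\beta}\ge\delta/4-B_{\alpha\beta}$. Hence
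$$\frac{\delta\,\#W}5\le\frac{\delta\,\#W}4-\frac{\delta qd}{32}\le\langle\Delta,W\rangle\le D(4yk\,\#W)^{1/2}.$$
Since $d\ge xy$, this gives $\delta^2q\lesssim D^2k/x$. Substituting the value of $k$ proves the claim. □

Now let $\Delta=\hat\theta-\theta$. Because $\theta\in\mathcal K$, definition (2.1) shows that Lemma 3 applies with $D=2\Xi\varepsilon$ and $g=2K/(xy)$. Put
$$\rho^4=\varepsilon^2/(x^3y^2).$$
A nonzero $q$ is at least $1/d$, so $\log(\mathrm e/q)\lesssim\log2y$. Using $|\Delta|_r^r=\int_0^{|\Delta|_\infty}r\delta^{r-1}q(\delta)\,d\delta$, we obtain, with constants that may depend on $r$,
$$|\Delta|_\infty\lesssim\min\{y^{-2},\ \Xi\varepsilon(\log2y)^{1/2}\},\tag{B.2}$$
$$|\Delta|_r\lesssim\Xi\varepsilon\quad(r<\infty),\qquad|\Delta|_r\lesssim\Xi^{1/2}\rho\quad(r<4),\tag{B.3}$$
$$|\Delta|_p\lesssim(\Xi^2\rho^4\log2y)^{1/p}\,|\Delta|_\infty^{1-4/p}\quad(4<p\le\infty).\tag{B.4}$$
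For the second part of (B.3), choose $r<r'<4$. Since $q^{4/r'}\lesssim q/\log(\mathrm e/q)$, we have $q\lesssim(\Xi^{1/2}\rho/\delta)^{r'}$. By Lemma 2, every moment of $\Xi$ is bounded uniformly over blocks.

### B.2. Summation over blocks

*Proof of Theorem 3.1.* The support properties of the basis give $\|\sum\Delta_{\alpha\beta}\psi_\alpha\otimes\psi_\beta\|_p\lesssim|\Delta|_p$. By Lemma 1, the omitted blocks contribute at most a multiple of $\sum_{y>n}y^{-2}\log2y\lesssim1/n\le c_n^{1/2}$, the sum being over dyadic $y$. Thus
$$E\|\hat G-G\|_p\lesssim c_n^{1/2}+\sum_{x\le y\le n}E|\Delta|_p .$$
We split the blocks according to the dominant term in $\varepsilon^2$.

*Step 1: blocks with $xya_n\le\varepsilon^2/2$.* For $p<\infty$, (B.2) and (B.3) give
$$E|\Delta|_p\lesssim\min\{y^{-2},(b_ny/x)^{1/2}\}+\{c_n/(xy)\}^{1/2}.$$
The last term sums to $O(c_n^{1/2})$. For any $b>0$,
$$\sum_{x\le y}\min\{y^{-2},(by/x)^{1/2}\}\lesssim b^{2/5}.$$
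To see this, use the second entry of the minimum when $y\le b^{-1/5}$, and the geometric mean $b^{1/4}x^{-1/4}y^{-3/4}$ otherwise. For $p=\infty$, use (B.2) with $b=b_n\log n$, and note that $\sum_{x\le y}\{\log(2y)/(xy)\}^{1/2}<\infty$.

*Step 2: remaining blocks, $p<17/2$.* Here $\varepsilon^2\le2xya_n$. With $u=xa_n^{2/17}$ and $v=ya_n^{3/17}$,
$$y^{-2}=a_n^{6/17}v^{-2},\qquad\varepsilon\lesssim a_n^{6/17}(uv)^{1/2},\qquad\rho\lesssim a_n^{6/17}u^{-1/2}v^{-1/4}.$$
Take positive $s_1,s_2,s_3$ with sum one and $s_3<4/p$. There are $r_2<\infty$ and $r_3<4$ with $s_2/r_2+s_3/r_3\le1/p$. Hölder's inequality gives $|\Delta|_p\le|\Delta|_\infty^{s_1}|\Delta|_{r_2}^{s_2}|\Delta|_{r_3}^{s_3}$, and therefore
$$E|\Delta|_p\lesssim a_n^{6/17}\,u^{(s_2-s_3)/2}\,v^{-2+5s_2/2+7s_3/4}.$$
Both exponents vanish at $(s_1,s_2,s_3)=(1,8,8)/17$, which is admissible because $p<17/2$. The map from $(s_2,s_3)$ to the two exponents is affine and invertible. Hence, for some $\eta>0$, all four pairs $(\pm\eta,\pm\eta)$ are attainable. It follows that
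$$E|\Delta|_p\lesssim a_n^{6/17}\min(u,1/u)^\eta\min(v,1/v)^\eta ,$$
and the dyadic sum is $O(a_n^{6/17})$.

*Step 3: remaining blocks, $p\ge17/2$.* Let $\bar a=a_n\log n$. By (B.2) and (B.4), $E|\Delta|_p\lesssim Q_p(x,y)$, where
$$Q_p(x,y)=\Big(\frac{\bar a}{x^2y}\Big)^{1/p}\min\{y^{-2},(xy\bar a)^{1/2}\}^{1-4/p}.$$
With $z=x/y\le1$ and $v=y\bar a^{1/6}$,
$$Q_p=\bar a^{1/3+1/(6p)}(z^2v^3)^{-1/p}\min\{v^{-2},z^{1/2}v\}^{1-4/p}.$$
For fixed $z$, this increases like $v^{1-7/p}$ up to $v=z^{-1/6}$ and then decreases like $v^{-2+5/p}$. Its sum over $v$ is therefore at most a multiple of its maximum, $\bar a^{\kappa(p)}z^{1/3-17/(6p)}$. Summing over dyadic $z\in[1/n,1]$ gives
$$\sum_{x\le y\le n}Q_p(x,y)\lesssim\begin{cases}\bar a^{\kappa(p)},&p>17/2,\\ \bar a^{6/17}\log n,&p=17/2.\end{cases}\tag{B.5}$$

*Step 4: from $G$ to $\gamma$.* The responses $Y_{ij}+1$ and $1$ satisfy (A1)–(A4) with a larger constant depending only on $L$. Thus Steps 1–3 apply to $\hat G_+$ and $\hat G_1$. The targets of $\hat G_1$ and $\hat G_\circ$ are $f\otimes f$ and $G_\circ=\mu_f\otimes f+f\otimes\mu_f$, where $\mu_f=\mu f$. We have
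$$\mu_f(s)=\int G_\circ(s,t)\,dt-\tfrac12f(s)\iint G_\circ,\qquad\gamma=\frac{G-\mu_f\otimes\mu_f}{f\otimes f}.$$
Integrating out a variable does not increase an $L^p$ norm, and clipping does not increase an error. So $\hat f$ and $\hat\mu_f$ satisfy the same risk bound as $\hat G$. Both are bounded and $\hat f\ge1/L$, so the bound passes to (2.2). □

## Appendix C: Lower bounds

*Proof of Theorem 3.2.* Write $a=1/\sum_iN_i(N_i-1)$ and $b=1/\sum_iN_i$, both at most $1/n$. Take $f=1$, $e\sim N(0,1)$ and $X$ centered Gaussian. Such a model lies in $\mathcal P(3)$ if $\gamma$ and its derivatives up to order two are bounded by one. Below, $\tau>0$ is a small constant and $\xi,\xi_\alpha$ are independent standard normal variables. We use the lemmas of Assouad and Fano [Tsybakov (2009), Theorems 2.12 and 2.5].

For covariance matrices $\Sigma,\Sigma'\succeq I$, the symmetrized Kullback–Leibler divergence between the centered normal laws is
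$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_F^2 .$$
Conditioning on the times shows that, if $\gamma$ and $\gamma'$ agree on the diagonal, the laws of the data satisfy
$$\mathrm{KL}\le\|\gamma-\gamma'\|_2^2/(2a).\tag{C.1}$$

Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. For integers $x\le y$, let $\varphi_\alpha(t)=\phi(2xt-\alpha+1)$, $1\le\alpha\le x$, and $\varphi_\beta^*(t)=\phi(2yt-y-\beta+1)$, $1\le\beta\le y$. These bumps have disjoint supports. For an $x\times y$ matrix $\omega$, consider
$$X=\tau\sum_\alpha\xi_\alpha\Big(\frac{\varphi_\alpha}x+\frac x{y^2}\sum_\beta\omega_{\alpha\beta}\varphi_\beta^*\Big).$$
Its covariance is $\tau^2$ times
$$\frac1{x^2}\sum_\alpha\varphi_\alpha\otimes\varphi_\alpha+\frac1{y^2}\sum_{\alpha,\beta}\omega_{\alpha\beta}(\varphi_\alpha\otimes\varphi_\beta^*+\varphi_\beta^*\otimes\varphi_\alpha)+\frac{x^2}{y^4}\sum_{\beta,\beta'}(\omega^\top\omega)_{\beta\beta'}\,\varphi_\beta^*\otimes\varphi_{\beta'}^* .$$
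For small $\tau$, this is admissible whenever $|\omega|_\infty\le1$ and $|\omega^\top\omega|_\infty\le y^2/x^2$.

*The term $a^{6/17}$.* Take $x=\lceil a^{-2/17}\rceil$, $y=\lceil x^{3/2}\rceil$ and $\omega\in\{\pm1\}^{x\times y}$. Then $|\omega^\top\omega|_\infty=x\le y^2/x^2$, and $\gamma(t,t)$ does not depend on $\omega$. Changing one sign gives
$$\|\gamma-\gamma'\|_2^2\lesssim\tau^4(x^{-1}y^{-5}+x^4y^{-9})\lesssim\tau^4x^{-17/2}\le\tau^4a .$$
By (C.1), neighboring hypotheses have $\mathrm{KL}\le1/2$ for small $\tau$. Each sign determines $\gamma$ on its own rectangle, where the two choices are at $L^1$ distance of order $\tau^2y^{-2}/(xy)$. Assouad's lemma bounds the $L^1$ risk, and hence every $L^p$ risk, below by a multiple of $y^{-2}\asymp a^{6/17}$.

*The term $(a\log n)^{1/3+1/(6p)}$.* Take $x=y=M=\lceil(a\log n)^{-1/6}\rceil$, and let $\omega$ be a permutation matrix. Then $\omega^\top\omega=I$, and the diagonal of $\gamma$ is again fixed. At most $2^M\lfloor M/2\rfloor!$ permutations differ from a given one in fewer than $M/2$ places. Greedy selection therefore gives at least $(M/8)^{M/2}$ permutations that pairwise differ in at least $M/2$ places. Their covariances are separated in $L^p$ by a multiple of $\tau^2M^{-2-1/p}$. By (C.1),
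$$\mathrm{KL}\lesssim\tau^4M^{-5}/a\le\tau^4M\log n .$$
For large $n$ we have $\log(M/8)\gtrsim\log n$, so Fano's lemma gives the bound.

*The terms involving $b$.* Take $y=M$ and $X=\tau\xi(1+M^{-2}\sum_\beta\omega_\beta\varphi^*_\beta)$ with $\omega\in\{0,1\}^M$. For $s\le1/2$,
$$\gamma(s,t)=\tau^2\Big\{1+M^{-2}\sum_\beta\omega_\beta\varphi_\beta^*(t)\Big\}.$$
Revealing each subject's $\xi$ can only increase the divergence. Hence $\mathrm{KL}\lesssim\tau^2M^{-5}/b$ for hypotheses that differ in at most two coordinates. With $M=\lceil b^{-1/5}\rceil$, Assouad's lemma gives $b^{2/5}$ in $L^1$. With $M=\lceil(b\log n)^{-1/5}\rceil$ and $\omega$ ranging over the unit vectors, Fano's lemma gives $(b\log n)^{2/5}$ in $L^\infty$ for large $n$.

*The term $n^{-1/2}$.* Compare the constant processes $\tau\xi$ and $\tau(1+n^{-1/2})^{1/2}\xi$. Even with fully observed curves, $\mathrm{KL}\le1/4$, while the covariances differ by $\tau^2n^{-1/2}$. This two-point bound also covers the finitely many values of $n$ excluded above. □

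*Proof of Corollary 3.1.* The design condition and Jensen's inequality give $\sum_iN_i^k\asymp n\bar N^k$ for $k=2,3,4$. For OBS weights, $\pi_i\asymp N_i^2/\sum_jN_j^2$. Thus $a_n\asymp(n\bar N^2)^{-1}$, $b_n\asymp(n\bar N)^{-1}$ and $c_n\asymp n^{-1}$, and Theorems 3.1 and 3.2 match. □

## Appendix D: Polynomial-time estimation

### D.1. Upper bound

*Proof of Theorem 4.1.* Fix a block, and let
$$A_i=\begin{pmatrix}0&Z_i\\Z_i^\top&0\end{pmatrix}.$$
Lemma 1, applied to rank-one matrices $W$, gives $\|\sum_iEA_i^2\|_{\rm op}\lesssim y\varepsilon^2$. By (B.1) and the operator monotonicity of the logarithm,
$$\log E\mathrm e^{\chi(\lambda_1A_i)}\preceq\lambda_1EA_i+\lambda_1^2EA_i^2 .$$
For independent symmetric random matrices $B_i$, Lemma 3.4 of Tropp (2012) states that $E\operatorname{tr}\exp(\sum B_i)\le\operatorname{tr}\exp(\sum\log E\mathrm e^{B_i})$. Apply it to $B_i=\chi(\lambda_1A_i)-\lambda_1EA_i$. Since $\chi$ is odd, the largest eigenvalue of $\sum B_i$ is $\lambda_1\|Z^{\rm op}-\theta\|_{\rm op}$. For $t=K\varepsilon(y\log n)^{1/2}$, Markov's inequality gives
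$$P(\|Z^{\rm op}-\theta\|_{\rm op}>t)\le4y\,n^{C-K}.$$
The scalar version of this argument gives
$$P\{|Z^{\rm en}-\theta|_\infty>K\varepsilon(\log n)^{1/2}\}\le2d\,n^{C-K}.$$
For large $K$, the union of these two events has probability $O(n^{-2})$. Since $|\tilde\theta-\theta|_\infty\lesssim y^{-2}$ always, the exceptional events contribute $O(n^{-2})$ to the total risk.

Outside these events, let $\theta'$ be the soft-thresholded matrix. Then $\|\theta'-\theta\|_{\rm op}\le2t$, and Weyl's inequality gives
$$\|\theta'\|_*\le\|\theta\|_*\le d^{1/2}\|\theta\|_{\rm fac}.$$
Consequently,
$$|\theta'-\theta|_2^2\le d^{-1}\|\theta'-\theta\|_{\rm op}\|\theta'-\theta\|_*\lesssim\rho^2(\log n)^{1/2}.$$
Both clipping intervals contain $\theta_{\alpha\beta}$, so clipping increases no entrywise error. Thus $\Delta=\tilde\theta-\theta$ satisfies
$$|\Delta|_2^2\lesssim\rho^2(\log n)^{1/2},\qquad|\Delta|_\infty\lesssim\min\{y^{-2},\varepsilon(\log n)^{1/2}\}.$$

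The blocks in Step 1 of Appendix B contribute at most a multiple of $(b_n\log n)^{2/5}+(c_n\log n)^{1/2}$. For the other blocks and $p\ge17/4$,
$$|\Delta|_p\le|\Delta|_2^{2/p}|\Delta|_\infty^{1-2/p}\lesssim Q_{2p}(x,y),$$
and (B.5) applies with $2p$ in place of $p$. Smaller $p$ follow by monotonicity of the norms. Step 4 is unchanged. □

### D.2. Reduction from planted clique

*Proof of Theorem 4.2.* We may assume $\eta<1/2$. Suppose that $\check\gamma$ has the stated risk. Given a graph on $\nu$ vertices, put
$$k=\lceil\nu^{1/2-\eta}\rceil,\qquad J=\lceil\nu/k\rceil,\qquad M=\nu+(J-1)k\in[\nu,2\nu],\qquad n=\lceil\nu^{6-\eta}\rceil .$$
We construct a test that contradicts (PC). Steps 1–3 are analyzed under the planted distribution.

*Step 1: adding cliques.* Add $J-1$ disjoint cliques of size $k$ on new vertices. Join every other pair involving a new vertex independently with probability $1/2$, and relabel all $M$ vertices uniformly at random. The enlarged graph has $J$ disjoint planted cliques. Given the graph and the unordered family of cliques, the original clique is uniformly distributed among them.

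Partition the vertices into these cliques and singletons, and write $[\alpha]$ for the class of $\alpha$. Let $\varphi_\alpha(t)=\phi(Mt-\alpha+1)$ and
$$X(t)=\frac\tau M\sum_{\alpha=1}^M\xi_{[\alpha]}\varphi_\alpha(t),$$
with an independent symmetric sign $\xi_{[\alpha]}$ for each class. Then
$$\gamma=\tau^2M^{-2}\sum_{[\alpha]=[\beta]}\varphi_\alpha\otimes\varphi_\beta .$$
With uniform times, standard normal errors and small $\tau$, this model belongs to $\mathcal P(3)$.

*Step 2: simulating the data.* Draw all $T_{ij}$, and put $h_{ij}=(\tau/M)\sum_\alpha\varphi_\alpha(T_{ij})\in[0,1/M]$. Split $[0,1]$ into $M$ equal intervals. A subject with both times in one interval can be simulated exactly without knowing the partition. Group the other subjects by the unordered pair $\{\alpha,\beta\}$ of intervals containing their times. By Chernoff's bound, all groups have size at most $4n/M^2$ with probability tending to one. Condition on such times.

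If $[\alpha]=[\beta]$, each subject in the group has the same sign in both responses. Call the joint law of the group $P_1$. Otherwise the two signs are independent, and we call the law $P_0$. Direct calculation gives
$$\Lambda=\frac{dP_1}{dP_0}=\prod_i(1+\zeta_i),\qquad\zeta_i=\tanh(h_{i1}Y_{i1})\tanh(h_{i2}Y_{i2}).$$
Under $P_0$ the $\zeta_i$ are independent and symmetric, and $|\zeta_i|\le M^{-2}|Y_{i1}Y_{i2}|$. The products $Y_{i1}Y_{i2}$ are uniformly subexponential. For $r=\lceil\nu^{\eta/2}\rceil$ and large $\nu$,
$$E_0(1+\zeta_i)^{r+1}\le E_0\cosh\{(r+1)\zeta_i\}\le\exp(Cr^2M^{-4}).$$
Since $r^2n/M^6=O(1)$,
$$\delta:=E_0(\Lambda-2)_+\le P_1(\Lambda>2)\le2^{-r}E_0\Lambda^{r+1}=O(2^{-r}).$$
Let $P_2$ have density $(2-\Lambda)_+/(1+\delta)$ with respect to $P_0$. Then $(P_1+P_2)/2$ is within total variation distance $\delta$ of $P_0$. To sample from $P_2$, draw from $P_0$ and accept with probability $(1-\Lambda/2)_+$. Each trial succeeds with probability at least $1/2$, and we stop after $\nu$ trials.

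Generate the group's responses from $P_1$ if $\{\alpha,\beta\}$ is an edge, and from $P_2$ otherwise. Pairs within a class are always edges, and the remaining edge indicators are independent fair coins. Summing over the groups shows that, uniformly over partitions, the simulated data are within total variation distance $o(1)$ of $n$ subjects from the model in Step 1.

*Step 3: reading off the partition.* Since $\eta<1/2$ and $p>4$,
$$(6-\eta)\Big(\frac13+\frac1{12p}+\eta\Big)>2+\frac{1/2+\eta}p .$$
Applied to the simulated data, the estimator therefore satisfies
$$\|\check\gamma-\gamma\|_p=o_P(\nu^{-2-(1/2+\eta)/p}).$$
For each ordered pair $\alpha\ne\beta$, choose a uniform point in the central square of side $1/(2M)$ of the corresponding cell. There $\gamma$ equals $\tau^2/M^2$ if $[\alpha]=[\beta]$, and zero otherwise. Link $\alpha$ to $\beta$ if $\check\gamma$ exceeds $\tau^2/(2M^2)$ at that point. By Markov's inequality, the conditional expected number of wrong decisions is at most
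$$4M^2(2M^2/\tau^2)^p\|\check\gamma-\gamma\|_p^p=o_P(\nu k).$$
The links depend only on the enlarged graph and fresh randomness. By the symmetry in Step 1, the number of wrong decisions whose first vertex lies in the original clique is $o_P(\nu k/J)=o_P(k^2)$. With probability tending to one, some vertex $\alpha$ of that clique thus has at most $k/20$ wrong decisions.

*Step 4: the test.* For each original vertex $\alpha$, let $\mathcal N_\alpha$ consist of $\alpha$ and the original vertices to which it is linked. Declare a planted clique if some $\mathcal N_\alpha$ has at least $k/2$ vertices and edge density at least $3/4$ in the input graph.

Under the planted distribution, the vertex found in Step 3 gives a set with at least $0.95k$ clique vertices and at most $1.05k$ vertices in all. Its density is at least $(0.95/1.05)^2-o(1)>3/4$. Under $\mathcal G(\nu,1/2)$, Hoeffding's inequality bounds the probability that any set passes the test by
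$$\sum_{s\ge k/2}\nu^s\mathrm e^{-s(s-1)/16}\to0 .$$
All steps run in time polynomial in $\nu$, which contradicts (PC). □
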